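# A converse to the H-matrix convergence theorem for parallel alternating two-stage methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $\nu$ be the spectral radius of the entrywise absolute value of the Jacobi matrix of $A$, so that $A$ is an H-matrix exactly when $\nu<1$. Parallel two-stage methods with overlapping blocks then converge for all blocks and weights. We prove a converse for each individual matrix. If the method with one inner iteration of two Jacobi half-steps converges for all blocks and all diagonal weights, which may vary from step to step, then $\nu<2$ for real $A$ and $\nu<\pi$ for complex $A$. Both constants are best possible. For Hermitian positive definite matrices, fixed weights already force these bounds, and no outer relaxation prevents the failure. With $s$ inner Jacobi iterations, the best real constant lies between $s/6-1$ and $2(2s-1)^2$. With exact block solves there is no such constant: for real $A$ the worst-case convergence factor is at least $\nu/(\nu+2)$, and positive definite matrices come arbitrarily close to this value.

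**Keywords**—multisplitting, alternating two-stage, H-matrix, necessary condition, joint spectral radius.

**Mathematics Subject Classification** 65F10, 15A18, 65N55

## I. INTRODUCTION

Consider a nonsingular real or complex system
$$Ax=b$$
of order $n\ge2$ whose diagonal part $D$ is nonsingular. Put
$$B=I-D^{-1}A,\qquad \nu=\nu(A)=\rho(|B|).$$
Then $A$ is an H-matrix if and only if $\nu<1$.

Wang, Zhang and Tan [1] combine a multisplitting $A=M_l-N_l$ with inner iterations that alternate between two splittings $M_l=P_l-Q_l=R_l-S_l$. We study the form of their method with overlapping blocks. Processor $l$ has a block $J_l\subseteq\{1,\dots,n\}$. The matrix $M_l$ keeps the diagonal of $A$ and the entries in $J_l\times J_l$, and is zero elsewhere. The weights $E_l(k)$ are nonnegative diagonal matrices that vanish outside $J_l$ and sum to $I$.

**Algorithm 1 (block PATS).** Given $x_0$, for $k=1,2,\dots$:

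1. Each processor $l$ sets $y_{l,0}=x_{k-1}$ and computes, for $j=1,\dots,s(l,k)$, where $s(l,k)\ge1$,
$$P_ly_{l,j-1/2}=Q_ly_{l,j-1}+N_lx_{k-1}+b,$$
$$R_ly_{l,j}=S_ly_{l,j-1/2}+N_lx_{k-1}+b.$$
2. The results are combined as $x_k=\sum_lE_l(k)\,y_{l,s(l,k)}$.

Three inner solvers are usual:

- *Jacobi*: $P_l=R_l=D$.
- *Symmetric Gauss–Seidel*: $P_l$ and $R_l$ are the lower and upper triangular parts of $M_l$.
- *Exact*: $P_l=R_l=M_l$. This is the restricted additive Schwarz method [8], [9].

We call the method *stationary* if the weights do not depend on $k$ and $s(l,k)=s$ for all $l,k$.

The theorems that give convergence regardless of the weights and inner iteration numbers assume that $A$ is monotone or an H-matrix [1]–[6], [9]. The theory for Hermitian positive definite matrices uses additional hypotheses, such as scalar weights or nonoverlapping blocks [2], [7], and divergent examples go back to [2]. It is natural to ask whether the H-matrix hypothesis is a limitation of the proofs or of the methods.

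The closest earlier answer is the theorem of Chazan and Miranker [10], by which $\nu<1$ is necessary for convergence under arbitrary *asynchronous delays*. For synchronous methods, the classical characterizations require convergence for every matrix with the same moduli of entries [11], and so give no information about one given matrix. In a similar spirit, [12] characterizes generalized diagonal dominance through all graph covers of a symmetric matrix. We know of no earlier converse for a fixed matrix and synchronous block methods.

We prove one here. Throughout,
$$\kappa=2\ \text{ in the real case},\qquad \kappa=\pi\ \text{ in the complex case}.$$
For Algorithm 1 with $s(l,k)=1$ and the Jacobi solver, the picture is as follows.

| Range | Convergence for all blocks and all weights $E_l(k)$ |
|---|---|
| $\nu<1$ | holds for every $A$ (known) |
| $1\le\nu<\kappa$ | holds for some $A$ and fails for others, at each value of $\nu$ |
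| $\nu\ge\kappa$ | fails for every $A$ |

So for this method, synchronization improves on the Chazan–Miranker threshold by at most a factor 2 for real matrices and $\pi$ for complex matrices. These are worst-case statements: the blocks that cause failure depend on $A$, and up to $n$ processors are active in each step.

Section II contains the preliminaries. Section III proves the converse, also for $s$ inner iterations and, with a matrix-dependent constant, for symmetric Gauss–Seidel. It also gives the lower bound for exact solves. Section IV proves convergence theorems for certain matrices that are not H-matrices, which establish sharpness. Section V treats stationary and relaxed methods.

## II. NOTATION AND PRELIMINARIES

Absolute values and inequalities are entrywise, $\circ$ is the entrywise product, $e=(1,\dots,1)^T$, and $t_+=\max(t,0)$. Errors obey Algorithm 1 with $b=0$, so we take $b=0$. For real $A$, all vectors are real.

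Let $B_J$ be $B$ with the entries outside $J\times J$ set to zero. For outer iterate $x$, a half-step on the block $J$ maps $y$ to the solution $z$ of
$$z=Gz+(B_J-G)y+(B-B_J)x. \tag{1}$$
We call the half-step *standard* if $G=0$, if $G=B_J$, or if $G$ is a strictly triangular part of $B_J$ in some ordering of the indices. All three solvers above consist of standard half-steps.

Fix a solver and a number $s$ of inner iterations. For $i\in J$, write the $i$th entry of the output of block $J$ as $h_i(J)x$. For the Jacobi solver, induction in (1) gives
$$h_i(J)x=x_i-\sum_{k=0}^{2s-1}(B_J^kr)_i,\qquad r=(I-B)x. \tag{2}$$

Let $\mathcal H$ be the finite set of matrices whose $i$th row is $h_i(J_i)$ for some $J_i\ni i$, the blocks being chosen independently for different $i$. Every iteration matrix lies in the convex hull of $\mathcal H$. Conversely, every sequence in $\mathcal H$ is produced by Algorithm 1 with a fixed list of blocks and 0–1 weights $E_l(k)$. Hence the *worst-case convergence factor* is the joint spectral radius
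$$\hat\rho=\lim_{k\to\infty}\ \max_{H_1,\dots,H_k\in\mathcal H}\|H_k\cdots H_1\|^{1/k}.$$

**Lemma 1** ([13], [14]).

(a) If $\theta>\hat\rho$, there is a vector norm in which $\|H\|\le\theta$ for all $H\in\mathcal H$.

(b) All products $H_k\cdots H_1$ tend to zero if and only if $\hat\rho<1$.

(c) If $\hat\rho>1$, some finite product has spectral radius greater than 1.

**Lemma 2** ([15]). Let $F:\{0,1\}^m\to\mathbb R$ be a multilinear polynomial of degree at most $d$, and let $e_j$ be the unit vectors. Then
$$\sum_j|F(e_j)-F(0)|\le d^2(\max F-\min F).$$

**Proof:** We recall the argument. Put $c=(\max F-\min F)/2$ and $f(u)=F((e-u)/2)-\min F-c$, so that $|f|\le c$ on $[-1,1]^m$. Choose $\eta_j=\pm1$ with $\eta_j\partial_jf(e)\ge0$, and let $q(t)=\sum_j\eta_j\partial_jf(te)$.

The function $\vartheta\mapsto f\big((\cos(\varphi-\eta_j\vartheta))_j\big)$ is a trigonometric polynomial of degree at most $d$. Bernstein's inequality at $\vartheta=0$ gives $|q(\cos\varphi)\sin\varphi|\le dc$. Since $\deg q\le d-1$, Schur's inequality gives $q(1)\le d^2c$. The sum in the lemma equals $2q(1)$. ∎

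**Lemma 3** (Bang [16]). If $Z$ is real symmetric and $\sigma$ maximizes $\sigma^TZ\sigma$ over sign vectors, then $\sigma_i(Z\sigma)_i\ge z_{ii}$ for all $i$.

This follows by reversing the $i$th sign. The next lemma is the known sufficient condition; see [5], [6].

**Lemma 4.** If $\nu<1$, Algorithm 1 with standard half-steps converges, with asymptotic factor at most $\nu$.

**Proof:** For $\nu<\nu'<1$, take $v>0$ with $|B|v\le\nu'v$. Let $|x|,|y|\le v$ in (1), and put $c=\max_i|z_i|/v_i$. Since $|G|+|B_J-G|+|B-B_J|=|B|$, we have $c\le\nu'\max(c,1)$, so $c\le\nu'$. By induction, every output satisfies $|z|\le\nu'v$, and the weights preserve this bound. ∎

It matters that $v$ is common to all processors. Theorem 2 of [1], which allows arbitrary outer H-splittings, needs such a hypothesis. For example, take $A=I_2$, $M_1=I+2e_1e_2^T$, $M_2=M_1^T$ and $E_l=e_le_l^T$, with exact inner solves. The iteration matrix has eigenvalues $\pm2$.

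**Lemma 5.** Suppose that $\delta=(1+\lceil\log_2n\rceil)\|B\|_2\le1/4$. Apply standard half-steps on a block $J$, starting from $x$. After each half-step, the iterate has Euclidean norm at most $3\delta\|x\|_2$. After $2s$ half-steps, it is within $2(2\delta)^{2s}\|x\|_2$ of the exact block solution.

**Proof:** By the usual dyadic subdivision, a strictly triangular part of $B_J$ is a sum of $\lceil\log_2n\rceil$ matrices, each consisting of submatrices of $B$ in disjoint rows and columns. Thus $G$, $B_J-G$ and $B-B_J$ all have norm at most $\delta$.

If $\|y\|_2\le\|x\|_2$, then (1) gives
$$\|z\|_2\le\frac{2\delta}{1-\delta}\|x\|_2\le3\delta\|x\|_2\le\|x\|_2 .$$
This also covers the exact solution, whose distance from $x$ is therefore at most $2\|x\|_2$. Each half-step multiplies the difference from the exact solution by $(I-G)^{-1}(B_J-G)$, which has norm at most $2\delta$. ∎

## III. CONVERSE THEOREMS

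The rows of matrices in $\mathcal H$ have entries of both signs, so the theory of nonnegative families with independent rows [17] does not apply directly. We recover a nonnegative iteration by averaging over signs.

Let $\xi_1,\dots,\xi_n$ be independent and uniformly distributed on $\{\pm1\}$ in the real case, and on the unit circle in the complex case. For any scalar $c$ of the field,
$$\mathbb E|\operatorname{Re}(c\xi_j)|=2|c|/\kappa. \tag{3}$$
For $w\ge0$, put $x=\xi\circ w$ and define
$$\Phi(w)_i=\mathbb E\max_{J\ni i}\operatorname{Re}\,h_i(J)x .$$
Since $\mathbb Ex=0$, we have $\Phi(w)\ge0$.

**Lemma 6.** Let $\ell\ge0$, $\ell\ne0$ and $\lambda\ge0$. If $\ell^T\Phi(w)\ge\lambda\,\ell^Tw$ for all $w\ge0$, then $\hat\rho\ge\lambda$.

**Proof:** Let $\theta>\hat\rho$, take the norm of Lemma 1(a), and put $N(w)=\max\{\|z\|:|z|\le w\}$.

Given $z$ with $|z|\le\Phi(w)$, choose a functional $f(y)=\sum_if_iy_i$ of dual norm 1 with $f(z)=\|z\|$. Multiplication by a scalar of modulus 1 preserves the distribution of $x$, and the rows of $H\in\mathcal H$ can be chosen independently. Therefore
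$$\|z\|\le\sum_i|f_i|\Phi(w)_i=\sum_i\mathbb E\max_{J\ni i}\operatorname{Re}\big(f_ih_i(J)x\big)=\mathbb E\max_{H\in\mathcal H}\operatorname{Re}f(Hx)\le\theta N(w).$$
Thus $N(\Phi(w))\le\theta N(w)$. The iterates $w_k=\Phi^k(e)$ consequently satisfy
$$\lambda^k\ell^Te\le\ell^Tw_k=O(\theta^k),$$
and so $\lambda\le\theta$. ∎

We say that $A$ has a *$\chi$-colour ordering* if the indices fall into $\chi$ consecutive groups with $b_{ij}=0$ inside each group. This always holds with $\chi=n$.

**Theorem 1.** Let $A$ be real or complex, and let $s(l,k)=s$.

(a) For the Jacobi solver,
$$\hat\rho\ge\frac{\nu}{\kappa(2s-1)^2}.$$

(b) Suppose that $A$ has a $\chi$-colour ordering and that $\beta=\max_{i,j}|b_{ij}b_{ji}|<1$. (The latter holds if $A$ is Hermitian positive definite.) Then, for the symmetric Gauss–Seidel solver,
$$\hat\rho\ge\frac{(1-\beta^s)\,\nu}{\kappa(2s\chi-1)^2}.$$

**Proof:** Put $(d,\gamma)=(2s-1,1)$ in case (a), and $(d,\gamma)=(2s\chi-1,1-\beta^s)$ in case (b). Fix $i$. Describe a block $J\ni i$ by its indicator variables $t_j$, with $t_i=1$.

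We first bound the degree of $h_i(J)x$ as a polynomial in $t$. Let $u$ equal the current inner iterate on $J$ and equal $x$ outside $J$. The inner process starts from $u=x$ and consists of $d+1$ stages of the form
$$u_j\leftarrow x_j+t_j\big((Bu)_j-x_j\big).$$
A stage is applied simultaneously to all $j$ in case (a), and to all $j$ in one colour group in case (b). Each stage raises the degree by at most 1, and the last update of $u_i$ does not raise it, because $t_i=1$. After the reduction $t_j^2=t_j$, the output is multilinear of degree at most $d$.

Put $\Delta_j=h_i(\{i,j\})x-h_i(\{i\})x$ for $j\ne i$. Lemma 2 gives
$$\sum_{j\ne i}|\operatorname{Re}\Delta_j|\le d^2\Big(\max_{J\ni i}\operatorname{Re}h_i(J)x-\min_{J\ni i}\operatorname{Re}h_i(J)x\Big). \tag{4}$$

Next we find the coefficient of $x_j$ in $\Delta_j$. In $h_i(\{i\})x=(Bx)_i$ it is $b_{ij}$. On the block $\{i,j\}$, the updates are
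$$u_i\leftarrow b_{ij}u_j+c_i,\qquad u_j\leftarrow b_{ji}u_i+c_j,$$
where $c_i$ and $c_j$ involve neither $x_i$ nor $x_j$. There are three cases.

- After an even number of Jacobi half-steps, $u_i$ does not depend on $x_j$.
- For Gauss–Seidel with $j<i$, the value $x_j$ is overwritten before it is read, so again $u_i$ does not depend on it.
- For Gauss–Seidel with $j>i$, the coefficient of $x_j$ in $u_i$ after $s$ inner iterations is $b_{ij}(b_{ij}b_{ji})^s$.

In each case, the coefficient of $x_j$ in $\Delta_j$ has modulus at least $\gamma|b_{ij}|$.

Now take $x=\xi\circ w$. Averaging first over all variables other than $\xi_j$, Jensen's inequality and (3) give
$$\mathbb E|\operatorname{Re}\Delta_j|\ge2\gamma|b_{ij}|w_j/\kappa .$$
By symmetry, the right side of (4) has expectation $2d^2\Phi(w)_i$. Hence
$$\Phi(w)\ge\frac{\gamma}{\kappa d^2}\,|B|w .$$
Apply Lemma 6 with a nonnegative left eigenvector of $|B|$ for the eigenvalue $\nu$. ∎

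Together with Lemma 1, this gives the converse.

**Corollary 1.** If Algorithm 1 with $s$ inner Jacobi iterations converges for all blocks, all weights $E_l(k)$ and all initial vectors, then $\nu<\kappa(2s-1)^2$. If $\nu>\kappa(2s-1)^2$, then for suitable blocks, periodic 0–1 weights and a suitable initial vector, the error grows exponentially.

For $s=1$ and a real H-matrix, Theorem 1 and Lemma 4 give $\nu/2\le\hat\rho\le\nu$. The classical rate bound is thus accurate to a factor 2 for every such matrix.

The bounds in Theorem 1 vanish as $s\to\infty$. Exact solves nevertheless obey a bound of their own.

**Theorem 2.** Let $A$ be real, with all principal submatrices nonsingular. For the exact solver,
$$\hat\rho\ge\frac{\nu}{\nu+2}.$$

**Proof:** Fix $i$ and $w\ge0$, and let $x=\xi\circ w$. Choose the random block
$$J=\{i\}\cup\{j:b_{ij}\xi_j<0\}.$$
The $i$th equation of the block problem reads
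$$h_i(J)x=\sum_{j\notin J}|b_{ij}|w_j+\sum_{j\in J\setminus\{i\}}b_{ij}\,h_j(J)x .$$
The $j$th term of the second sum is at least
$$Z_j=\min_{K\ni j}\,b_{ij}\,h_j(K)x .$$

An exact solve on $K$ does not use the entries of $x$ in $K$. Hence $Z_j$ is independent of $\xi_j$, and therefore of the event $j\in J$. This event has probability $1/2$ when $b_{ij}\ne0$. By symmetry, $\mathbb EZ_j=-|b_{ij}|\Phi(w)_j$. Taking expectations gives
$$\Phi(w)\ge\tfrac12|B|w-\tfrac12|B|\Phi(w).$$
For a nonnegative left eigenvector $\ell$ of $|B|$ belonging to $\nu$, we obtain $(\nu+2)\ell^T\Phi(w)\ge\nu\,\ell^Tw$. Lemma 6 completes the proof. ∎

## IV. CONVERGENCE THEOREMS

At every value $\nu=\mu\ge1$, some positive definite matrix admits a nonconvergent method. Take $B=-\mu(ee^T-I)/(n-1)$ with $n>\mu+1$, and use singleton blocks. The iteration matrix is $B$, which has the eigenvalue $-\mu$.

We now construct matrices with the opposite behaviour. The first construction shows that Theorem 1(a) is sharp for $s=1$, at every value of $\nu$.

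**Theorem 3.** Let $\mu,\varepsilon>0$. Over each of the two fields there is a Hermitian positive definite matrix $A$ with $\nu(A)=\mu$ and $\operatorname{cond}_2A\le1+\varepsilon$ that has the following property. Every iteration matrix $H$ of Algorithm 1 with standard half-steps, for any blocks, weights and inner iteration numbers, satisfies
$$\|H\|_2\le\mu/\kappa+\varepsilon .$$
In particular, for each $\mu<\kappa$ there is such a matrix for which all these methods converge.

**Proof:** Take $p=2$ in the real case, and a large odd prime $p$ in the complex case. Let $n=p^{2m}$, and index the coordinates by pairs $i=(i',i'')$ of vectors in $\mathbb F_p^m$. Define
$$\Omega_{ij}=\exp\!\big(2\pi\sqrt{-1}\,(i'\cdot j''-i''\cdot j')/p\big),\qquad B=\frac{\mu}{n-1}(\Omega-I),\qquad A=I-B.$$
The matrix $\Omega$ is Hermitian with unit diagonal, and it is real if $p=2$. By orthogonality of characters, its entrywise powers $\Omega^{(k)}$ have norm $\sqrt n$ for $1\le k<p$.

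Thus $\nu=\mu$ and $\|B\|_2\le\mu/(\sqrt n-1)$. As $m\to\infty$, we have $\operatorname{cond}_2A\to1$, and $\delta\to0$ in Lemma 5.

Consider row $i$ of (1) in the last half-step. There are at least two half-steps, so both $y$ and $z$ have norm at most $3\delta\|x\|_2$. The rows of $B$ have norm $\mu/\sqrt{n-1}$. Hence every output at index $i$, from any block $J\ni i$, has modulus at most
$$\frac{\mu}{n-1}\Big|\sum_{j\notin J}\Omega_{ij}x_j\Big|+\frac{6\delta\mu}{\sqrt{n-1}}\|x\|_2. \tag{5}$$

Let $\zeta$ range over the $p$th roots of unity. Every scalar $c$ of the field satisfies $|c|\le c_p\max_\zeta\operatorname{Re}(\zeta c)$, where $c_2=1$ and $c_p=1/\cos(\pi/p)$ for odd $p$. Expand in a finite Fourier series:
$$(\operatorname{Re}\,\zeta x_j)_+=\sum_{k=0}^{p-1}f_{k,j}\,\zeta^k .$$
Here $|f_{k,j}|\le|x_j|$ and $0\le f_{0,j}\le\gamma_p|x_j|$, with $\gamma_2=1/2$. For odd $p$, the coefficient $f_{0,j}/|x_j|$ is a Riemann sum for the mean of $(\cos)_+$, so we may take $\gamma_p=1/\pi+O(1/p)$. Each $\zeta\Omega_{ij}$ is again a $p$th root of unity, and therefore
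$$\Big|\sum_{j\notin J}\Omega_{ij}x_j\Big|\le c_p\max_\zeta\sum_j(\operatorname{Re}\,\zeta\Omega_{ij}x_j)_+\le c_p\Big(\gamma_p\|x\|_1+\sum_{k=1}^{p-1}\big|(\Omega^{(k)}f_k)_i\big|\Big).$$

The right side does not depend on $J$, so the resulting bound in (5) also holds for $|(Hx)_i|$. Take Euclidean norms over $i$, and use $\|x\|_1\le\sqrt n\|x\|_2$ and $\|f_k\|_2\le\|x\|_2$. This gives
$$\|H\|_2\le\frac{\mu c_p}{n-1}\big(\gamma_pn+(p-1)\sqrt n\big)+6\delta\mu\sqrt{\frac n{n-1}} .$$
As $m\to\infty$, the bound tends to $\mu c_p\gamma_p$. This limit equals $\mu/2$ for $p=2$, and it tends to $\mu/\pi$ as $p\to\infty$. ∎

The second construction shows that more accurate inner solves admit matrices with arbitrarily large $\nu$. It uses random Cayley graphs as in [18], with signs added.

**Theorem 4.** Let $\mu,\varepsilon>0$, let $m\ge2$ be an integer, and put $\theta=\mu/(\mu+1)$. There is a real symmetric positive definite matrix $A$ with $\operatorname{cond}_2A\le1+\varepsilon$ and
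$$\mu(1-2\theta^m)-\varepsilon\le\nu(A)\le\mu+\varepsilon$$
that has the following property. In one fixed norm, every iteration matrix of Algorithm 1 satisfies
$$\|H\|_*\le\frac{\mu}{\mu+2}+\varepsilon,$$
provided that each processor solves exactly or performs at least $2m$ inner iterations with standard half-steps.

**Proof:** We divide the proof into four steps.

*Step 1: construction.* Let $q$ be a large power of 2, and put $n=q^{2m+1}$ and $\eta=q^{-1/3}$. Index the coordinates by the group $\mathbb F_2^{\log_2n}$. Choose group elements $g_1,\dots,g_q$ and signs $\sigma_1,\dots,\sigma_q$ independently and uniformly. With $T_g$ denoting translation by $g$, put
$$C=\frac1q\sum_a\sigma_aT_{g_a},\qquad Y=\frac1q\sum_aT_{g_a}.$$
For large $q$, we can arrange both of the following.

(i) No nonempty set of at most $2m$ of the $g_a$ sums to zero.

(ii) $\|C\|_2\le\eta$, and $Y$ has norm at most $\eta$ on vectors of mean zero.

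Indeed, (i) fails with probability at most $q^{2m}/n=1/q$. The characters diagonalize both matrices, and each eigenvalue in (ii) is an average of $q$ independent uniform signs. By Hoeffding's inequality, (ii) fails with probability at most $4n\exp(-q\eta^2/2)$, which tends to zero.

By (i), $|C|=Y$. This matrix is symmetric and stochastic. Define
$$A=(I-\theta C)^{-1}=I+\sum_{k\ge1}\theta^kC^k .$$
Its eigenvalues and its constant diagonal are $1+O(\eta)$. Thus $\operatorname{cond}_2A\to1$, $\|B\|_2=O(\eta)$, and $\delta=O(\eta\log q)$.

*Step 2: the value of $\nu$.* By translation invariance, $\nu$ is the common row sum of $|B|$. Since $\sum_{k\ge1}\theta^k=\mu$, we have $\nu\le\mu+o(1)$.

For the lower bound, expand $C^k$ as a sum over $k$-tuples of indices. Consider the tuples with distinct entries and $k\le m$. By (i), they contribute off the diagonal, and different underlying sets contribute to different positions of a row. Tuples with the same underlying set have the same sign. So these terms do not cancel each other, and their absolute values in one row of $A$ sum to $\mu(1-\theta^m)-o(1)$. All other terms with $k\ge1$ have total absolute value $\mu\theta^m+o(1)$. Hence $\nu\ge\mu(1-2\theta^m)-o(1)$.

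*Step 3: exact solves.* Write $\|x\|=n^{-1/2}\|x\|_2$. For a block $J$, let $y$ equal $x$ outside $J$ and satisfy $(Ay)_j=0$ for $j\in J$. Put $g=Ay$ and $z=y-g$. Then
$$z=-\theta Cg,\qquad g_j=\begin{cases}0,&j\in J,\\ x_j-z_j,&j\notin J,\end{cases} \tag{6}$$
and $z$ equals the block output on $J$. Let $U(x)_i$ be the maximum of $|z_i|$ over all sets $J$. We need two estimates for $U=U(x)$.

First, (6) gives $U\le\theta Y(U+|x|)$, so $U\le\sum_{k\ge1}\theta^kY^k|x|$. Separating the mean of $|x|$ and using (ii), we obtain
$$U(x)\le\mu\|x\|e+f,\qquad\|f\|\le\mu\eta\|x\|. \tag{7}$$

Second, suppose that $|x|\le e$. Put
$$u=\frac{\mu}{\mu+2}=\frac{\theta}{2-\theta},\qquad f'=(U-ue)_+ .$$
Convexity gives $(u-t)_+\le(1+u)(1-t)/2$ for $|t|\le1$. For $\tau=\pm1$, it follows from (6) that
$$\tau z_i\le\theta\sum_jY_{ij}\big(U_j-\tau\operatorname{sgn}(C_{ij})x_j\big)_+\le\theta(Yf')_i+\theta\,\frac{1+u}{2}\big(1-\tau(Cx)_i\big).$$
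Since $\theta(1+u)/2=u$ and $u<1$, we get $f'\le\theta Yf'+\theta|Cx|$. Hence $\|f'\|\le\mu\eta$. By homogeneity, for every $x$,
$$U(x)\le u\|x\|_\infty e+f',\qquad\|f'\|\le\mu\eta\|x\|_\infty. \tag{8}$$

Define the norm
$$\|x\|_*=\min\{\|x'\|_\infty+\eta^{-1/2}\|x''\|:\ x=x'+x''\}.$$
If $|x|\le ce+f$ with $c\ge0$, then clipping $x$ to $[-c,c]$ shows that $\|x\|_*\le c+\eta^{-1/2}\|f\|$. For exact solves and any weights, $|Hx|\le U(x')+U(x'')$. Applying (8) to $x'$ and (7) to $x''$ gives
$$\|H\|_*\le u+2\mu\sqrt\eta .$$

*Step 4: inexact solves.* We have $\|x\|_2\le\sqrt n\|x\|_*$ and $\|x\|_*\le\|x\|_\infty$. By Lemma 5, replacing exact solves by at least $2m$ inner iterations changes $\|H\|_*$ by at most
$$2\sqrt n\,(2\delta)^{4m}=O\big(q^{1/2-m/3}(\log q)^{4m}\big).$$
This tends to zero because $m\ge2$. ∎

Letting $m\to\infty$ shows that the bound $\nu/(\nu+2)$ in Theorem 2 cannot be improved, and that convergence of all exact block methods places no bound on $\nu$.

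**Corollary 2.** Let $\nu_s$ be the supremum of $\nu(A)$ over the matrices, of any order, for which Algorithm 1 with $s$ inner Jacobi iterations converges for all blocks and all weights $E_l(k)$. Then $\nu_1=2$ over the reals and $\nu_1=\pi$ over the complex numbers. Over the reals,
$$s/6-1\le\nu_s\le2(2s-1)^2 .$$

**Proof:** Corollary 1 and Theorem 3 give everything except the lower bound $s/6-1$, which is trivial for $s<6$. For $s\ge6$, use Theorem 4 with $m=\lfloor s/2\rfloor$ and $\mu=m/2-1$. Then $\theta^m\le\exp(-2)$, so $\mu(1-2\theta^m)\ge0.72(s-5)/4>s/6-1$. ∎

## V. STATIONARY AND RELAXATION METHODS

In this section the weights are fixed, as in [1], and the inner solver is Jacobi. A stationary method has iteration matrix $I-WA$, where $W$ is the associated preconditioner. Outer relaxation, called RPATS I in [1], replaces this matrix by $I-\omega WA$.

For Hermitian positive definite matrices, the sharp threshold is already reached by stationary methods.

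**Theorem 5.** Let $A$ be Hermitian positive definite with $\nu\ge\kappa$, and let $s=1$.

(a) There is a stationary method with $n$ processors and 0–1 weights such that, for every $\omega>0$, the matrix $I-\omega WA$ has a real eigenvalue at least 1. This eigenvalue exceeds 1 if $\nu>\kappa$.

(b) There is a stationary method with at most $2n$ processors whose preconditioner $W$ is singular.

**Proof:** Replacing $A$ by $D^{-1/2}AD^{-1/2}$ transforms all iteration matrices by a similarity, so we may assume that $D=I$. Choose $v\ge0$ with $\|v\|_2=1$ and $|B|v=\nu v$, and put $z=\xi\circ v$. Let $T_{ij}=1$ if $\operatorname{Re}(\bar z_ib_{ij}z_j)<0$, and $T_{ij}=0$ otherwise. Then $T$ is symmetric, and (3) gives
$$\mathbb E\,z^*(T\circ B)z=-\frac1\kappa\sum_{i,j}|b_{ij}|v_iv_j=-\frac\nu\kappa .$$
Fix an outcome for which the smallest eigenvalue of $T\circ B$ is at most $-\nu/\kappa$.

Give processor $i$ the block $J_i=\{i\}\cup\{j:T_{ij}=1\}$ and the weight $e_ie_i^T$. By (2), $W=I+T\circ B$. This Hermitian matrix has a nonpositive eigenvalue, which is negative if $\nu>\kappa$. By Sylvester's law of inertia, the same holds for $A^{1/2}WA^{1/2}$, and hence for $WA$. This proves (a).

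For (b), take the $i$th entry with weight $t$ from $J_i$ and with weight $1-t$ from $\{i\}$. Then $W=I+t\,T\circ B$, which is singular for some $t\in(0,1]$. ∎

Sparse matrices need few processors in (a). For $s=1$, the row $h_i(J)$ depends only on which neighbours of $i$ lie in $J$. Blocks belonging to indices at graph distance at least 3 can therefore be merged. If each row has at most $\Delta$ nonzero off-diagonal entries, greedy colouring leaves at most $\Delta^2+1$ processors.

For other values of $s$, and for nonsymmetric matrices, we use a stationary counterpart of Lemma 6. For real $A$, write
$$\operatorname{osc}_i(x)=\max_{J\ni i}h_i(J)x-\min_{J\ni i}h_i(J)x .$$

**Lemma 7.** Let $A$ be real, let $K$ be a nonempty index set, and let $\lambda>0$. Suppose that there are a positive vector $\ell$ and a sign vector $\sigma$, both indexed by $K$, such that
$$\sum_{i\in K}\ell_i\operatorname{osc}_i(\sigma\circ u)\ge\lambda\sum_{i\in K}\ell_iu_i$$
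for all $u\ge0$ supported on $K$. Then some stationary method with at most $2n$ processors has spectral radius at least $\lambda/4$.

**Proof:** Apply Brouwer's theorem to the normalized map $u\mapsto(\operatorname{osc}_i(\sigma\circ u))_{i\in K}$ on the simplex $\ell^Tu=1$, $u\ge0$. We obtain $u$ and $\lambda'\ge\lambda$ with $\operatorname{osc}_i(x)=\lambda'u_i$ for $i\in K$, where $x=\sigma\circ u$.

Choose $H^+,H^-\in\mathcal H$ whose rows maximize and minimize $\sigma_ih_i(J)x$ for $i\in K$, and agree for $i\notin K$. Then $X=(H^+-H^-)/2$ satisfies $Xx=\lambda'x/2$.

For $-1\le t\le1$, the matrix $H(t)=(H^++H^-)/2+tX$ is the iteration matrix of a stationary method. The coefficient of $t^k$ in $\operatorname{tr}H(t)^k$ is $\operatorname{tr}X^k$, and the degree is at most $k$. Chebyshev's extremal inequality gives
$$n\max_t\rho(H(t))^k\ge2^{1-k}|\operatorname{tr}X^k| .$$
Since $\limsup_k|\operatorname{tr}X^k|^{1/k}=\rho(X)\ge\lambda/2$, the lemma follows. ∎

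**Theorem 6.**

(a) Let $A$ be real symmetric with positive diagonal. If $\nu\ge16s^2$, some stationary method with $s$ inner Jacobi iterations has spectral radius at least 1.

(b) For every real $A$, some stationary method with $s=1$ has spectral radius at least $\nu/(4(1+\nu))$. In particular, if all these methods have spectral radius below $1/8$, then $A$ is an H-matrix.

**Proof:** We may assume that $\nu>0$ and $D=I$, using symmetric scaling in (a) and row scaling in (b). Choose an irreducible principal submatrix of $|B|$ with spectral radius $\nu$. Let $K$ be its index set, and let $v,\ell>0$ be its right and left Perron vectors. Below, $x=\sigma\circ u$ is supported on $K$, $r=Ax$, and all sums are over $K$.

(a) Here we take $\ell=v$. If $\|B\|_2\ge1$, singleton blocks suffice. Otherwise $\sum_jb_{ij}^2\le1$ for each $i$. By (2),
$$\Delta_j=-g\,b_{ij}r_j-(g-1)r_i,\qquad g=\sum_{k=0}^{s-1}b_{ij}^{2k}\in\big[1,\,1+(s-1)b_{ij}^2\big].$$
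Thus (4) yields
$$(2s-1)^2\sum_iv_i\operatorname{osc}_i(x)\ge(\nu-s+1)\sum_iv_i|r_i| .$$
Lemma 3, applied to $(v_ia_{ij}v_j)$, gives signs with $\sigma_j(A(\sigma\circ v))_j\ge v_j$. By symmetry of $A$,
$$\sum_iv_i|r_i|\ge(\sigma\circ v)^TAx\ge\sum_jv_ju_j .$$
Lemma 7 applies with $\lambda=(\nu-s+1)/(2s-1)^2$, which is at least 4.

(b) Apply Lemma 3 to the quadratic form
$$\sigma\mapsto\sum_i\frac{\ell_i}{v_i}\big(A(\sigma\circ v)\big)_i^2,$$
whose $j$th diagonal entry is at least $\ell_jv_j$. For a maximizing $\sigma$, put $y_i=(\ell_i/v_i)(A(\sigma\circ v))_i$ on $K$, and $y_i=0$ elsewhere. On $K$ we have $|y_i|\le(1+\nu)\ell_i$ and $\sigma_j(A^Ty)_j\ge\ell_j$. Hence
$$(1+\nu)\sum_i\ell_i|r_i|\ge y^TAx\ge\sum_j\ell_ju_j .$$
For $s=1$, (2) gives $\operatorname{osc}_i(x)\ge\sum_j|b_{ij}||r_j|$. Lemma 7 therefore applies with $\lambda=\nu/(1+\nu)$. ∎

Two questions remain open. First, for general non-Hermitian matrices, our divergence result uses weights that vary with $k$; for fixed weights and real nonsymmetric $A$, we have only the rate bound in Theorem 6(b). Second, the growth of $\nu_s$ is determined only between $s$ and $s^2$.
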